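# How Should Self-Disclosure Be Designed? Optimal Governance of AI-Generated Content with Bayesian Viewers

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms monitor AI use through noisy detectors and through creators' own reports. We find the best way to combine the two, among all policies that turn reports and detector scores into labels and bounded penalties. In the model, creators choose between human and AI production and report without seeing their score. Viewers are Bayesian and prefer human content, and engagement is linear in their beliefs. The platform commits to a policy and selects the equilibrium. The policy that maximizes the reward for human creation keeps disclosures confidential, gives each discloser a substitute score, and induces beliefs that follow an explicit square-root rule. It provides a strictly larger reward than detection alone, with exactly one exception: a two-grade detector without penalties. The gain can be an unbounded factor. Without penalties, and with a concave cost distribution, we find the exact threshold at which human creation disappears under each regime. Under detection alone, the threshold is set by the detector's $\chi^2$ divergence. Under self-disclosure, some human creation can always be sustained if the likelihood ratio for human origin is unbounded, as it is for informative Gaussian scores of any accuracy.

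## 1 Introduction

Generative AI makes content cheap to produce and its origin hard to verify. Audiences may prefer human work, but they can reward it only to the extent that they can recognize it. Platforms therefore run detectors and ask creators to declare their use of AI.

Wu, Zhang and Mehra (2026) ask when such a declaration requirement is worthwhile. They compare detection alone with one disclosure policy, under which declared content is publicly marked and detected concealment is penalized. Viewers apply fixed discounts to labels. They find that disclosure pays only at intermediate levels of AI quality and cost, and that it lowers creator surplus.

A platform, however, has many ways to use a declaration, and the meaning of a label depends on who receives it. This raises three questions.

1. *Among all ways of combining reports, detection and penalties, which is best?*
2. *When do reports add anything to the best use of the detector?*
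3. *Can they preserve human creation after detection alone has ceased to do so?*

We answer these questions for Bayesian viewers whose engagement is linear in their beliefs. The detector may have any two distinct score distributions with the same null sets. Creators do not see their scores before reporting, and the platform commits to its policy and selects the equilibrium. The central quantity is the *human premium*, the extra revenue net of penalties that a creator expects from working without AI.

One might expect reports to be useless without penalties, since every creator wants to be thought human. They are not. A very bad score is damning whether many or few AI items share it. The platform can therefore shield disclosers from that score while leaving it as a threat to concealers. In return, disclosers give up their chance of a very good score. Good scores then become more credible, and the premium rises.

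The paper makes three contributions. First, it solves the design problem (Proposition 2). Optimal beliefs follow a two-parameter square-root rule, and no premium-maximizing policy reveals with certainty that an item is AI-generated.

Second, it measures the value of reports. They strictly raise the premium unless the detector has two grades and penalties are unavailable (Corollary 1). We obtain exact asymptotics when human content is scarce and there are no penalties, and when detection is uniformly weak and penalties are small (Propositions 3 and 4). In both cases the gain can be an unbounded factor.

Third, for concave cost distributions under which penalties alone cannot eliminate AI use, it gives a necessary and sufficient condition for self-disclosure to raise profit (Proposition 5). Without penalties, every gain in profit also raises aggregate creator surplus (Proposition 6).

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 contains the results, including extensions to evasion and partial AI use. Section 5 concludes. Proofs are in the Appendix.

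## 2 Literature Review

### 2.1 Detection and Labeling

We take our question, revenue sharing and production technologies from Wu et al. (2026). We replace their fixed label discounts by Bayesian inference, let creators differ in cost, and remove the costless appeal that protects human creators from false positives. The models are not nested, so our results do not contradict theirs.

Chen, Ke and Shin (2026) study the choice of a labeling threshold when consumers draw inferences from labels. Yang, Yao and Zhou (2025) study the design of a lie detector when the receiver also sees the sender's message. We optimize over all uses of the score and the report, including confidential ones. Sadasivan et al. (2023) bound detection performance by the distance between human and AI output. Proposition 6 gives a corresponding bound for all penalty-free reporting mechanisms.

### 2.2 Ratings and Incentives

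Dewatripont, Jewitt and Tirole (1999) study how information affects reputational incentives. Saeedi and Shourideh (2026) characterize optimal monotone ratings of a noisy indicator, and find that full disclosure maximizes effort under monotone likelihood ratios. Proposition 1 is the counterpart of that result in our model. We show that a self-report generally improves on it. By contrast, when the test observes quality exactly, eliciting private information has no value (Xiao 2026).

Our reduction uses the revelation principle (Myerson 1982) and the belief-based approach of Kamenica and Gentzkow (2011) and Doval and Smolin (2024).

### 2.3 Self-Reporting and Mediation

Making an offender just willing to confess is a classical idea (Grossman and Katz 1983; Kaplow and Shavell 1994). Siegel and Strulovici (2023) derive a plea that ignores the evidence, together with a threshold penalty for those who contest the charge. Our policy shares these features. The new difficulty is that its rewards are beliefs, which must be correct given the policy itself. Daughety and Reinganum (2016) analyze such informal sanctions within specified legal procedures.

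Corrao and Dai (2026) characterize what an uninformed mediator can achieve. Their condition rules out any transmission of information when, as here, the sender's payoff is the posterior. Silva (2024) gives the maker of a binary decision a noisy signal, and argues that self-appraisals are generally useful only when ability is multidimensional. In our model the intermediary holds the signal, and reports about a binary state are valuable.

## 3 Model Setup

### 3.1 Creators and Technologies

A unit mass of creators each publish one item. Human production ($H$) costs $c$, and AI production ($A$) costs $\delta c$, where $\delta\in(0,1)$. The cost $c$ is private and has finite mean. Its distribution function $G$ is concave on $[0,\infty)$, with $G(0)=0$ and $g=G'(0)\in(0,\infty)$. The exponential distribution and the uniform distribution on $[0,\bar c]$ are examples. The share of human content is $\pi$.

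### 3.2 Viewer Beliefs

Viewers value a human item at $1$ and an AI item at $fv$, where $v$ is AI quality and $f$ is a credibility discount. They see only a label, from which they infer the probability $\mu$ that the item is human. Engagement is $\mu+(1-\mu)fv$.

If $fv\ge1$, the platform obtains the highest possible engagement by doing nothing and letting everyone use AI. We therefore assume $fv<1$.

### 3.3 Detection

The platform privately observes a score $s$, with law $P_H$ for human items and $P_A$ for AI items. These laws are distinct and mutually absolutely continuous. Write $E_H$ and $E_A$ for the corresponding expectations, and $\mathbb E=\pi E_H+(1-\pi)E_A$. The likelihood ratio and the detector's posterior are

$$\ell=\frac{dP_H}{dP_A},\qquad x=\frac{\pi\ell}{1-\pi+\pi\ell}.$$

The *grades* of the detector are the essential values of $\ell$. The flag in Wu et al. (2026), which is correct with probability $\beta$, has two grades.

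**Table 1: Detector statistics**

| Notation | Definition |
|---|---|
| $\tau$ | Total variation distance, $E_A(1-\ell)^+$ |
| $\chi^2$ | Chi-squared divergence, $E_A(\ell-1)^2$ |
| $B$ | Hellinger affinity, $E_A\sqrt\ell\in(0,1)$ |
| $K$ | Largest likelihood ratio, $\operatorname{ess\,sup}\ell$ |

### 3.4 Disclosure Policies

Under the *self-disclosure regime* ($D$), a policy specifies a set of private messages. For each message and score, it specifies a lottery over a public label and a private penalty $p\in[0,\bar p]$. The message and label sets are arbitrary. Under the *non-disclosure regime* ($N$) there are no messages. Both regimes have the same detector and the same cap $\bar p\ge0$.

### 3.5 Payoffs

The commission rate is $r\in(0,1)$. Measuring penalties in units of belief, a creator receives

$$(1-r)\big[fv+(1-fv)(\mu-p)\big]$$

less production cost. As in Wu et al. (2026), penalties do not enter platform profit. Beliefs average to $\pi$, so profit is

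$$\Pi=r\big[fv+(1-fv)\pi\big].$$

The *human premium* $\Delta$ is the expected value of $\mu-p$ for a human creator minus that for an AI user, when each reports optimally. A creator works without AI if $c\le\kappa\Delta$, so

$$\pi=G(\kappa\Delta),\qquad \kappa=\frac{(1-r)(1-fv)}{1-\delta}.\tag{1}$$

Better or cheaper AI lowers $\kappa$. We assume $G(\kappa\bar p\tau)<1$, so that penalties alone cannot eliminate AI use.

### 3.6 Timeline

1. **Policy.** The platform commits to a policy.
2. **Production.** Creators choose a technology and a message, without seeing their score.
3. **Engagement.** Scores, labels and penalties are realized, and viewers respond.

We use perfect Bayesian equilibrium and select the one the platform prefers.

## 4 Equilibrium Analysis

Fix $\pi\in(0,1)$. Let $\Delta_i(\pi)$ be the largest premium under regime $i$ that is consistent with optimal reporting and Bayesian beliefs. We call a policy that attains it *optimal at $\pi$*. We compute these premia first and determine $\pi$ in Section 4.4. The notation $a\sim b$ means $a/b\to1$.

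### 4.1 Benchmark: Non-Disclosure Regime

**Proposition 1.** *Without reports, it is optimal to publish the score and impose the full penalty when $\ell<1$. The premium is $\Delta_N(\pi)=R(\pi)+\bar p\tau$, where*

$$R(\pi)=\frac{\operatorname{Var}(x)}{\pi(1-\pi)}=\pi\,E_A\!\left[\frac{(\ell-1)^2}{1+\pi\ell/(1-\pi)}\right].\tag{2}$$

When human content is scarce, most good scores belong to lucky AI items. Viewers discount those scores, which weakens the reason to remain human.

### 4.2 Self-Disclosure Regime

A *substitute-score policy* is described by a belief $y(s)\in(0,1]$, a penalty $p(s)\in[0,\bar p]$, and a number $q\in[0,\bar p]$. It offers two options.

- A creator who claims human origin has the true score published and pays $p(s)$.
- A creator who discloses AI use pays $q$. The platform publishes a substitute score drawn from
$$dQ=\frac{\pi}{1-\pi}\,\frac{1-y}{y}\,dP_H,$$
and publishes the label "AI" with any remaining probability.

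Viewers are not told which scores are substitutes. Under truthful reporting, their belief after label $s$ is exactly $y(s)$. Human creators and disclosers then expect beliefs of

$$u=E_Hy,\qquad w=\frac{\pi(1-u)}{1-\pi}.$$

**Lemma 1.** *Substitute-score policies suffice, and $\Delta_D(\pi)$ is the supremum of*

$$u-w-E_Hp+q\tag{3}$$

*subject to*

$$E_H[1/y]\le1/\pi,\tag{BP}$$

$$E_A[y-p]\le w-q.\tag{IC}$$

Constraint (BP) says that there are enough AI items to justify the low beliefs. Constraint (IC) says that AI users are willing to disclose.

**Proposition 2 (Optimal policy).** *Fix $\pi\in(0,1)$ and $\bar p\ge0$.*

*(i) Program (3) has a solution. There are $\lambda,\gamma>0$ such that every solution satisfies (BP) and (IC) with equality and, almost surely,*

$$y=\min\left\{1,\sqrt{\frac{\gamma x}{(\lambda\pi-x)^+}}\right\},\qquad
p=\begin{cases}\bar p,&\ell<\lambda,\\0,&\ell>\lambda,\end{cases}\qquad
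q=\begin{cases}\bar p,&\lambda<1,\\0,&\lambda>1.\end{cases}\tag{4}$$

*Here $y=1$ when $x\ge\lambda\pi$. Conversely, any triple of this form with $\lambda,\gamma>0$ that meets both constraints with equality is optimal.*

*(ii) Under every policy that is optimal at $\pi$, a human item with score $s$ almost surely receives belief $y(s)$. Labels that reveal AI origin with certainty have probability zero.*

*(iii) Under an optimal substitute-score policy with $Q\ne P_A$, full disclosure is the only reporting equilibrium at share $\pi$ in which human creators report truthfully.*

Under detection alone, the reciprocal of the belief is affine in $1/\ell$. Under optimal disclosure, its *square* is affine in $1/\ell$, until the belief reaches one.

Part (ii) shows that a public mark carried only by declared AI content is suboptimal, however large the penalty cap. Those items do more for incentives when they share a label with doubtful claims of human origin. Part (iii) shows that compliance does not rest on favorable tie-breaking. If a positive share of AI users concealed, disclosure would become strictly better.

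**Corollary 1.** *For every $\pi\in(0,1)$, $\Delta_D(\pi)>\Delta_N(\pi)$, unless $\bar p=0$ and the detector has two grades. In that case the premia are equal.*

**Example.** Let $\pi=0.1$ and $\bar p=0$, with three scores.

| | Red | Amber | Green |
|---|---|---|---|
| Human scores, $P_H$ | 0.01 | 0.89 | 0.10 |
| AI scores, $P_A$ | 0.31 | 0.67 | 0.02 |
| Belief under detection, $x$ (rounded) | 0.004 | 0.129 | 0.357 |
| Substitute scores, $Q$ | 0.11 | 0.89 | 0 |
| Belief under disclosure, $y$ | 0.01 | 0.10 | 1 |

An AI user expects $0.0901$ from either report, and a human creator expects $0.1891$. The premium rises from about $0.056$ to $0.099$, a gain of 77% with no penalty. This policy is optimal, with $\lambda\approx1.99$ and $\gamma\approx0.00547$.

### 4.3 The Value of Disclosure as AI Matures

Progress in AI can make human content scarce, and it can make detection weak. We take these in turn. Define

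$$S=\chi^2+\min_{t\ge K}\operatorname{Var}_A\sqrt{\ell(t-\ell)}\quad\text{if }K<\infty,\qquad S=\infty\quad\text{if }K=\infty.\tag{5}$$

For $K<\infty$, the second term is positive exactly when there are at least three grades. Let

$$\rho(a)=\max\{E_H\phi:\ 0\le\phi\le1,\ E_A\phi\le a\}$$

be the detector's ROC curve. It is the largest fraction of human items that a test can accept while accepting at most a fraction $a$ of AI items.

**Proposition 3 (Scarce human content).** *Let $\bar p=0$.*

*(i) $\Delta_N(\pi)/\pi<\chi^2$ for all $\pi$, and the ratio tends to $\chi^2$ as $\pi\to0$.*

*(ii) $\Delta_D(\pi)/\pi<S$ for all $\pi$, and the ratio tends to $S$ as $\pi\to0$.*

*(iii) If $K=\infty$, then $\Delta_D(\pi)\sim\rho\big((1-B^2)\pi\big)$ as $\pi\to0$.*

For unit-variance Gaussian scores whose means differ by $m>0$, we have $\chi^2=e^{m^2}-1$ and $K=\infty$. Hence $\Delta_D/\Delta_N\to\infty$, however small $m$ is.

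Part (iii) identifies the source of this gain. Shielding disclosers from bad labels creates slack of about $(1-B^2)\pi$ in their incentive constraint. The platform spends that slack on certifying the best-scoring human claims outright.

**Proposition 4 (Weak detection).** *Fix $\pi\in(0,1)$ and $C<\infty$. Consider a sequence of detectors and caps with $\bar p\to0$, $\sigma^2=\operatorname{Var}_H(1/\ell)\to0$, and $|1/\ell-1|\le C\sigma$. Then, with $R=R(\pi)$,*

$$\Delta_D(\pi)\sim\tfrac12\Big(R+\sqrt{R^2+4R\bar p}\Big).$$

*In particular, $\Delta_D/\Delta_N\to\infty$ if $\bar p/R\to\infty$.*

Under detection alone, a small penalty enters the premium linearly. Under disclosure it can enter through its square root, because it also supports a wider spread of beliefs. For the flag of Wu et al. (2026) with $\bar p=2\beta-1\to0$, the premium has order $(2\beta-1)^2$ without reports and $(2\beta-1)^{3/2}$ with them.

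### 4.4 Platform's Optimal Regime Choice

Let $\pi_i$ be the largest equilibrium share of human content under regime $i$, and let $\Pi_i$ be the corresponding profit.

**Proposition 5 (When self-disclosure pays).** *Under the assumptions of Section 3, these largest shares exist and the following hold.*

*(i) If $\bar p>0$, then $\Pi_D>\Pi_N$.*

*(ii) If $\bar p=0$, then*

$$\pi_N>0\iff g\kappa\chi^2>1,\qquad \pi_D>0\iff g\kappa S>1.$$

*In this case $\Pi_D>\Pi_N$ if and only if the detector has at least three grades and $g\kappa S>1$.*

*(iii) If $\pi_D>0$, every profit-maximizing policy under $D$ is optimal at $\pi_D$, so Proposition 2 applies to it.*

Suppose there are no penalties and $\chi^2<\infty$. Under detection alone, human creation disappears while viewers still strictly prefer it. If $K=\infty$, self-disclosure sustains a positive share for every $\delta$ and every $v$ with $fv<1$. That share may be very small when $\kappa$ is small.

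One conclusion of Wu et al. (2026) thus carries over: disclosure has no value once AI is good enough, which here means $fv\ge1$. Below that level, its value need not be confined to an intermediate range.

### 4.5 Implications for Creators, Transparency, and Content Quality

We measure transparency by $\operatorname{Var}(\mu)/[\pi(1-\pi)]$, the fraction of the variance in origin that labels explain, and set it to zero at $\pi=0$. Aggregate content value is $\pi+(1-\pi)fv$.

**Proposition 6.** *Let $\bar p=0$.*

*(i) Of any two equilibria, under any policies, a strictly more profitable one has strictly higher aggregate creator surplus, content value and transparency.*

*(ii) Under every policy, transparency is at most $1-B^2$.*

*(iii) At a given $\pi\in(0,1)$, no policy produces labels that are strictly more informative than the score in Blackwell's order.*

Disclosure therefore need not burden creators as a group. It also has limits. Transparency vanishes as the two score distributions merge. And although the optimal labels predict origin better in mean square, they do not dominate the score in every decision problem.

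### 4.6 Evasion and Partial AI Use

Suppose AI users can choose among finitely many tools, such as different generators or paraphrasers. The tools have equal cost and quality. Their score laws $P_1,\dots,P_J$ each have the same null sets as $P_H$. Let $\mathcal P$ be their convex hull, and assume $P_H\notin\mathcal P$.

**Proposition 7.** *The largest premium under disclosure is $\min_{P\in\mathcal P}\Delta_D(\pi;P)$, where $\Delta_D(\pi;P)$ is computed with $P_A=P$. It is attained by a policy of the form (4) for a minimizing $P$.*

*Suppose also that $\bar p=0$, that every tool has finite $\chi^2$, and that $dP_H/d(\sum_jP_j)$ is essentially unbounded. Then, as $\pi\to0$, the largest premium divided by $\pi$ stays bounded under $N$ and tends to infinity under $D$.*

Reports also help when AI use is a matter of degree. For the next result, items have values $\theta_1,\dots,\theta_n$, known to their creators, with fixed positive shares. Creators maximize viewers' posterior mean.

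**Proposition 8.** *Suppose the $n$ score distributions have distinct, smooth, positive densities on $\mathbb R$, and $x(s)=E[\theta\mid s]$ has a positive derivative. Then some penalty-free policy makes truthful reporting strictly optimal and gives viewers a strictly lower mean squared error than publishing the score.*

## 5 Conclusion

In this model, the platform should treat a declaration of AI use as confidential evidence. It should shield the discloser from the worst labels and use the declaration to make the best labels credible. This can work without penalties, provided that the detector's output is not first reduced to a binary flag. The relative gain can be unbounded when human content is scarce or when detection and penalties are both weak.

The results rely on commitment, on scores that creators cannot see in advance, and on engagement that is linear in beliefs. We select the platform's preferred adoption equilibrium, and an all-AI equilibrium may coexist with it. For partial AI use we have proved a strict gain, but have not characterized the optimal policy.

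## References

Chen, J., T. T. Ke and J. Shin (2026). Labeling AI-generated content on platforms: Misinformation, consumer inference, and creator incentives. Working paper.

Corrao, R. and Y. Dai (2026). The bounds of mediated communication. arXiv:2303.06244.

Daughety, A. and J. Reinganum (2016). Informal sanctions on prosecutors and defendants and the disposition of criminal cases. *Journal of Law, Economics, and Organization* 32.

Dewatripont, M., I. Jewitt and J. Tirole (1999). The economics of career concerns, Part I. *Review of Economic Studies* 66.

Doval, L. and A. Smolin (2024). Persuasion and welfare. *Journal of Political Economy* 132.

Grossman, G. and M. Katz (1983). Plea bargaining and social welfare. *American Economic Review* 73.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

Kaplow, L. and S. Shavell (1994). Optimal law enforcement with self-reporting of behavior. *Journal of Political Economy* 102.

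Luenberger, D. (1969). *Optimization by Vector Space Methods*. Wiley.

Myerson, R. (1982). Optimal coordination mechanisms in generalized principal–agent problems. *Journal of Mathematical Economics* 10.

Sadasivan, V., A. Kumar, S. Balasubramanian, W. Wang and S. Feizi (2023). Can AI-generated text be reliably detected? arXiv:2303.11156.

Saeedi, M. and A. Shourideh (2026). Optimal rating design under moral hazard. arXiv:2008.09529.

Siegel, R. and B. Strulovici (2023). Judicial mechanism design. *American Economic Journal: Microeconomics* 15.

Silva, F. (2024). Information transmission in persuasion models with imperfect verification. *Theoretical Economics* 19.

Wu, J., Z. Zhang and A. Mehra (2026). When is self-disclosure optimal? Incentives and governance of AI-generated content. arXiv:2601.18654.

Xiao, P. (2026). Incentivizing agents through ratings: The value of randomization. arXiv:2407.10525.

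Yang, W., Y. Yao and P. Zhou (2025). Strategic disinformation generation and detection. Working paper.

## Appendix: Proofs

We use Lagrange duality in the following form (Luenberger 1969, §§8.3 and 8.6). Suppose a concave function is maximized on a convex set, subject to finitely many convex inequalities. Suppose the value is finite and some point satisfies all the inequalities strictly. Then the value equals the minimum, over nonnegative multipliers, of the supremum of the Lagrangian. At minimizing multipliers, every solution maximizes the Lagrangian and satisfies complementary slackness.

We also use the identities

$$E_H\phi=\frac{\mathbb E[x\phi]}{\pi},\qquad u-w=\frac{u-\pi}{1-\pi},\qquad E_Ay-w=\frac{\mathbb Ey-\pi}{1-\pi}.\tag{6}$$

Thus (IC) reads $\mathbb Ey\le\pi$ when $\bar p=0$. By Jensen's inequality, (BP) implies $w\le\pi\le u$.

### Proof of Proposition 1

Under any policy, the law of a human item's label has density $\mu/\pi$ with respect to the overall law of labels. Therefore $E[\mu\mid H]=E[\mu^2]/\pi$. Since $E\mu=\pi$,

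$$E[\mu\mid H]-E[\mu\mid A]=\frac{\operatorname{Var}(\mu)}{\pi(1-\pi)}.\tag{7}$$

Without reports, $\mu$ is a conditional expectation of $x$, so $\operatorname{Var}(\mu)\le\operatorname{Var}(x)$. Penalties contribute $E_A[(1-\ell)p]\le\bar p\tau$. The stated policy attains both bounds. Substituting the definition of $x$ gives (2). ∎

### Proof of Lemma 1

Take any policy and reporting equilibrium. Let $y(s)$ and $p(s)$ be the expected belief and penalty of a human item with score $s$. Let $q$ be the expected penalty of an AI item. Beliefs average to $\pi$, so the expected belief of an AI item is $w$. The premium is therefore (3).

An AI user can draw a message from the distribution used by human creators. Messages and scores are independent given the technology, so this earns $E_A[y-p]$. This proves (IC). The density $\mu/\pi$ and conditional Jensen give

$$E_H[1/y]\le E[1/\mu\mid H]=\frac{\Pr(\mu>0)}{\pi}\le\frac1\pi.\tag{8}$$

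This proves (BP), and shows that $y>0$ almost surely.

Conversely, take a feasible triple with nonnegative objective. One exists, namely $y=\pi$ and $p=q=0$. By (BP), $Q$ has mass at most one. Under truthful reporting, Bayes' rule gives belief $y(s)$ at label $s$ and belief zero at "AI". Disclosure then pays either type $\int y\,dQ-q=w-q$. AI users report truthfully by (IC), and human creators do so because (3) is nonnegative. ∎

### Proof of Proposition 2

**Existence.** Set $1/0=\infty$. The feasible set is bounded and convex in $L^2(P_H+P_A)^2\times\mathbb R$, and closed by Fatou's lemma. It is therefore weakly compact. The objective is continuous and affine, so a solution exists.

**Multipliers.** Since $x$ is not constant, $\mathbb E\sqrt x<\sqrt\pi$. By (6), the triple

$$y=\sqrt{\pi x},\qquad p=q=0\tag{9}$$

satisfies both constraints strictly. Apply duality on the set of triples with $E_H[1/y]<\infty$. Use multipliers $\lambda\ge0$ for (IC) and $\gamma/(1-\pi)\ge0$ for (BP). Up to a constant, the Lagrangian is

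$$\frac1{1-\pi}E_H\!\left[\Big(1-\frac{\lambda\pi}{x}\Big)y-\frac\gamma y\right]+E_A[(\lambda-\ell)p]+(1-\lambda)q.\tag{10}$$

Every solution maximizes each integrand almost surely, since otherwise replacing it by a suitable constant on a set of positive measure would raise (10). This gives the stated forms of $p$ and $q$.

**Both multipliers are positive.** If $\lambda=0$, then $y=1$ and $p=0$, which violates (IC).

Suppose $\gamma=0$, and put $x_0=\lambda\pi$. Pointwise maximization over $(0,1]$ requires $x\ge x_0$ almost surely, with $y=1$ where $x>x_0$. Since $x$ is nonconstant with mean $\pi$, we have $\lambda<1$ and hence $q=\bar p$. Then (IC) gives $E_H[y/x]\le1$. Also, (BP) gives $E_H[1/y]\le1/\pi=E_H[1/x]$. Consequently

$$0\ge E_H\!\left[\frac yx-1+x_0\Big(\frac1y-\frac1x\Big)\right]=E_H\!\left[\frac{(y-x)(y-x_0)}{xy}\right].$$

The last integrand is nonnegative where $x=x_0$. It is strictly positive where $x>x_0$, an event of positive probability. This is a contradiction.

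**Part (i).** Both constraints bind by complementary slackness. The first integrand in (10) is strictly concave in $y$, and its maximizer on $(0,1]$ is given by (4). Conversely, a triple of the form (4) maximizes (10), so it is optimal if both constraints bind.

**Part (ii).** Any optimal policy induces a solution of (3), so both inequalities in (8) are equalities. The first equality forces $\mu=y(s)$ almost surely for human items, by strict convexity of $1/\mu$. The second gives $\Pr(\mu=0)=0$.

**Part (iii).** Suppose a fraction $\alpha<1$ of AI users disclose. Their labels have law $\alpha Q+(1-\alpha)P_A$. Let $y_\alpha$ be the resulting belief. By Bayes' rule, $y_\alpha-y$ has the sign of $dQ/dP_A-1$. Since (IC) binds, the gain from disclosing is

$$\int y_\alpha\,d(Q-P_A)+E_Ap-q=\int(y_\alpha-y)\,d(Q-P_A)>0.$$

Concealment is therefore not a best response. ∎

### Proof of Corollary 1

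The triple $y=x$, $p=\bar p\mathbf 1_{\{\ell<1\}}$, $q=E_Ap$ meets both constraints with equality and has value $\Delta_N$.

Suppose it is optimal. Since $x<1$, (4) gives $x(\lambda\pi-x)=\gamma$ almost surely, so $x$ takes at most two values. Also $x<\lambda\pi$, so $\lambda>1$ and $q=0$. As $P_A(\ell<1)>0$, this forces $\bar p=0$.

Conversely, suppose $\bar p=0$ and $x$ takes two values $x_1,x_2$. Then the triple has the form (4) with $\lambda\pi=x_1+x_2$ and $\gamma=x_1x_2$, so it is optimal. ∎

### Proof of Proposition 3

Part (i) follows from (2) by monotone convergence. For the other parts we distinguish two cases.

**Case 1: $K<\infty$.** Define

$$S^*=\sup\{E_Hz-1:\ z>0,\ E_Az\le1,\ E_H[1/z]\le1\}\le K-1.$$

The function $z=\sqrt\ell$ satisfies both constraints strictly. Dualizing the first gives

$$S^*=\min_{t\ge0}\Big\{t-1-\inf_zE_A[(t-\ell)z]\Big\},$$

where $z$ ranges over positive $P_A$-integrable functions with $E_H[1/z]\le1$. If $t<K$, the infimum is $-\infty$, since $z$ can be increased on $\{\ell>t\}$. If $t\ge K$, put $b(t)=E_A\sqrt{\ell(t-\ell)}>0$. Cauchy–Schwarz gives

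$$E_A[(t-\ell)z]\;E_H[1/z]\ge b(t)^2.\tag{11}$$

The functions $z=b(t')\sqrt{\ell/(t'-\ell)}$, with $t'\downarrow t$, show that the infimum equals $b(t)^2$. Since $E_A[\ell(t-\ell)]=t-1-\chi^2$, we obtain $S^*=S$, and the minimum in (5) is attained.

For the upper bound, let $y$ be optimal at $\pi$, with premium $\Delta>0$. Then $E_Ay=w=\pi(1-\Delta)$ and $u=w+\Delta$. The function $z=y/\pi+\Delta$ therefore satisfies

$$E_Az=1,\qquad E_Hz-1=\Delta/\pi,\qquad E_H[1/z]<1.$$

At a minimizing $t$, (11) gives $\Delta/\pi=t-1-E_A[(t-\ell)z]<t-1-b(t)^2=S$.

For the lower bound, mix a nearly optimal $z$ with a little of $\sqrt\ell$, and truncate it at a high level. This gives a bounded $z$ that satisfies both constraints strictly, with $E_Hz-1$ arbitrarily close to $S$. For small $\pi$, the function $y=\pi z$ is at most one and satisfies (BP) and $\mathbb Ey\le\pi$. Its premium is $\pi(E_Hz-1)/(1-\pi)$. This proves (ii) in Case 1.

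**Case 2: $K=\infty$.** The function $\rho$ is nondecreasing and concave, and $\rho(a)\to0$ as $a\to0$. Tests supported on $\{\ell>k\}$ show that $\rho(a)/a\to\infty$. Hence (iii) implies (ii). Put $\eta=1-B^2$. By (6), it suffices to show that the optimal $u$ satisfies $u\sim\rho(\eta\pi)$.

For the upper bound, let $F=\{\ell\le k\}$ and $B_k=E_A[\sqrt\ell\,\mathbf 1_F]$. Cauchy–Schwarz and (BP) give

$$E_A[y\mathbf 1_F]\ge\pi B_k^2.\tag{12}$$

Since $E_Ay\le w\le\pi$, splitting $u$ over $F$ and its complement yields

$$u\le k\pi+\rho\big((1-B_k^2)\pi\big)\le k\pi+\frac{1-B_k^2}{\eta}\,\rho(\eta\pi).$$

Divide by $\rho(\eta\pi)$, let $\pi\to0$, and then let $k\to\infty$.

For the lower bound, fix $\varepsilon\in(0,\eta/2)$. Let $\phi$ attain $\rho((\eta-2\varepsilon)\pi)$, and set

$$y=\min\{1,\ \phi+(B+\varepsilon)\pi\sqrt\ell\}.$$

Then $\pi E_H[1/y]\le\pi+B/(B+\varepsilon)$, so (BP) holds for small $\pi$. Also $E_Ay\le(1-\varepsilon)\pi$, which implies $E_Hy\le\rho(\pi)\to0$. Thus $\mathbb Ey\le\pi$ for small $\pi$, and (IC) holds. Finally,

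$$E_Hy\ge E_H\phi\ge(1-2\varepsilon/\eta)\,\rho(\eta\pi).$$

Let $\varepsilon\to0$. ∎

### Proof of Proposition 4

Put $Z=1-1/\ell$, so that $E_HZ=0$, $E_HZ^2=\sigma^2$ and $\tau\le\sigma$. Since $\ell\to1$ uniformly, (2) gives $R\sim\pi(1-\pi)\sigma^2$. The claimed premium is the positive root $d^*$ of $d^2=R(d+\bar p)$. It satisfies

$$\sqrt{R\bar p}\le d^*\le R+\sqrt{R\bar p}=o(\sigma).$$

For any triple, write

$$d=E_H[Zy]=u-E_Ay,\qquad T=u-w,\qquad V=E_H[(y-u)^2/y].$$

Since $V=u^2E_H[1/y]-u$, the constraints (BP) and (IC) are equivalent to

$$V\le u(1-\pi)T/\pi,\qquad T\le d+E_Ap-q.\tag{13}$$

**Upper bound.** For feasible triples, $|d|\le\sigma$ and $0\le T\le d+\bar p$. Hence $u\to\pi$ and $V\to0$ uniformly. Cauchy–Schwarz gives $E_H|y-u|\le\sqrt V$ and

$$d^2\le E_H[Z^2y]\,V\le\sigma^2\big(u+C^2\sqrt V\big)V\le(1+o(1))R(d+\bar p).$$

Therefore $d\le(1+o(1))d^*$. By (13), the objective is at most $d+\bar p\tau$, and $\bar p\tau=o(d^*)$.

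**Lower bound.** Fix $\varepsilon\in(0,1)$. Set $d=(1-\varepsilon)d^*$, $T=d+\bar p$ and $u=\pi+(1-\pi)T$. Take

$$y=u+dZ/\sigma^2,\qquad p=\bar p,\qquad q=0.$$

Then $y\to\pi$ uniformly, and the second inequality in (13) is an equality. Since $d^2\le(1-\varepsilon)RT$,

$$V=(1+o(1))\frac{d^2}{\pi\sigma^2}\le(1+o(1))(1-\varepsilon)(1-\pi)T.$$

The triple is therefore eventually feasible, and its value is $(1-\varepsilon)d^*$.

Finally, if $\bar p/R\to\infty$, then $\Delta_N=R+\bar p\tau=o(\sqrt{R\bar p})$. ∎

### Proof of Proposition 5

Applying a policy with probability $\alpha$, and otherwise issuing a new neutral label with no penalty, scales its premium by $\alpha$. By (1), a share $\pi\in(0,1)$ is therefore sustainable under regime $i$ if and only if

$$\pi\le G(\kappa\Delta_i(\pi)).\tag{14}$$

The share zero is always sustainable.

Sustainable shares are bounded away from one. Indeed, (IC) bounds the premium by $E_Hy-E_Ay+\bar p\tau$. As $\pi\to1$, the inequality $E_Hy\ge\pi$ forces $y\to1$ in probability under both laws. So the bound tends to $\bar p\tau$, and $G(\kappa\bar p\tau)<1$. At $\pi=1$, an AI user who imitates human messages receives belief one, so the premium is again at most $\bar p\tau$.

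Both premia are continuous on $(0,1)$. For $\Delta_N$ this follows from (2). For $\Delta_D$, a weak limit of solutions at shares $\pi_n\to\pi$ is feasible at $\pi$, which gives upper semicontinuity. Mixing a solution at $\pi$ with a little of (9) gives a nearly optimal triple that stays feasible at nearby shares, which gives lower semicontinuity. The largest shares thus exist. If $\pi_i>0$, then (14) is an equality at $\pi_i$.

A concave distribution function is strictly increasing until it reaches one. Together with (1), the equality at $\pi_D$ proves (iii).

Now suppose $\pi_N>0$ and the exception in Corollary 1 does not apply. Then $G(\kappa\Delta_D(\pi_N))>\pi_N$, so $\pi_D>\pi_N$ by continuity. If $\bar p>0$, then $\pi_N\ge G(\kappa\bar p\tau)>0$, which proves (i).

Let $\bar p=0$. We have $G(t)\le gt$, and $G(t)/t\to g$ as $t\to0$. Proposition 3 and (14) then give both thresholds, including failure at equality. With two grades, the regimes coincide by Corollary 1. With at least three grades and $\pi_D>0$, we have $\pi_D>\pi_N$, either because $\pi_N=0$ or by the preceding paragraph. If $\pi_D=0$, both shares vanish. This proves (ii). ∎

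### Proof of Proposition 6

By (7), transparency equals $\Delta$ when $\bar p=0$ and $\pi\in(0,1)$. Letting $k\to\infty$ in (12) gives

$$\pi B^2\le E_Ay\le w=\pi(1-\Delta),$$

which proves (ii).

Higher profit means higher $\pi$, hence higher content value and, by (1), higher transparency. Aggregate creator surplus is

$$(1-r)[fv+(1-fv)\pi]-\delta E[c]-(1-\delta)\int_0^\pi G^{-1}(a)\,da.$$

Its derivative is $(1-\delta)[\kappa-G^{-1}(\pi)]$. This is positive up to any equilibrium share, because at a positive equilibrium share $G^{-1}(\pi)=\kappa\Delta<\kappa$. This proves (i).

For (iii), (IC) gives $E_H[y/x]\le1$. Applying Jensen's inequality twice,

$$E[\mu\log\mu]=\pi E[\log\mu\mid H]\le\pi E_H\log y\le\pi E_H\log x=\mathbb E[x\log x].$$

The function $t\log t$ is strictly convex, so $\mu$ cannot be a strict mean-preserving spread of $x$. ∎

### Proof of Proposition 7

The proof of Lemma 1 applies with one copy of (IC) for each tool, and a solution exists by weak compactness. Write $E_j$ for expectation under $P_j$. Separating $P_H$ from the compact convex set $\mathcal P$ in $L^1(P_H)$ gives a bounded $h$ with $E_Hh=0$ and $E_jh\le-1$ for all $j$.

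Put $z_0=1+\varepsilon h+\varepsilon^{3/2}$. Then

$$E_H[1/z_0]=1-\varepsilon^{3/2}+O(\varepsilon^2),\qquad \pi E_Hz_0+(1-\pi)E_jz_0\le1+\varepsilon^{3/2}-(1-\pi)\varepsilon.$$

For small $\varepsilon$, the triple $(\pi z_0,0,0)$ is thus strictly feasible.

Let $\lambda_j$ be the multipliers on the incentive constraints. Their sum $\lambda$ is positive, as in Proposition 2. The Lagrangian is that of the one-tool problem for $P^*=\sum_j\lambda_jP_j/\lambda$. By weak duality for that problem, our value is at least $\Delta_D(\pi;P^*)$. Every feasible triple is also feasible for each $P\in\mathcal P$, so our value is at most $\Delta_D(\pi;P)$ for all such $P$. The solution is therefore optimal for $P^*$ and has the form (4).

For the last claim, fix a small $\varepsilon$. Given $k$, choose a non-null set $F$ with $P_H(F)\ge k\sum_jP_j(F)$, and set

$$z=z_0+\frac{\varepsilon\,\mathbf 1_F}{2\sum_jP_j(F)}.$$

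Then $z$ is bounded, $E_jz<1$, $E_H[1/z]<1$ and $E_Hz\ge1+k\varepsilon/2$. For small $\pi$, the function $y=\pi z$ is feasible and gives a premium of at least $\pi k\varepsilon/2$. Here $k$ is arbitrary.

Under $N$, equilibrium AI scores have some law in $\mathcal P$. By (2), the premium is at most $\pi$ times the $\chi^2$ of that law. By convexity, this divergence is at most the largest $\chi^2$ among the tools. ∎

### Proof of Proposition 8

Let $\varphi_i$ be the densities and $\pi_i$ the shares. Put $\varphi=\sum_i\varphi_i$ and $h_i=2\varphi_i/\varphi-\int\varphi_i^2/\varphi$. For $i\ne j$,

$$\int(h_i-h_j)\varphi_i=\int\frac{(\varphi_i-\varphi_j)^2}{\varphi}>0.$$

The $h_i$ are bounded. After multiplying them by a wide smooth cutoff, we may assume that they have compact support and that the left side remains positive.

The functions $\varphi_1,x\varphi_1,x^2\varphi_1,\dots$ are linearly independent. The finite-dimensional span of the $\varphi_i$ is therefore not closed under multiplication by $x$, so some $x\varphi_k$ lies outside it. Hence there is a smooth, compactly supported $h$ with $\int h\varphi_i=0$ for all $i$ and $\int hx\varphi_k=-1$. Adding a large multiple of $h$ to $h_k$ leaves every $\int(h_i-h_j)\varphi_i$ unchanged and makes

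$$I=\sum_i\pi_i\int(\theta_i-x)h_i\varphi_i>0.$$

After report $i$, publish $s+\varepsilon h_i(s)/x'(s)$. For small $\varepsilon$, these maps are diffeomorphisms that equal the identity outside a compact set. Under truthful reporting, the posterior mean is therefore jointly smooth in $\varepsilon$ and the label, and equals $x$ at $\varepsilon=0$. Type $i$ prefers report $i$ to report $j$ by

$$\varepsilon\int(h_i-h_j)\varphi_i+O(\varepsilon^2),$$

which is positive for small $\varepsilon>0$.

A viewer who applies the old estimate $x$ to the new label lowers mean squared error by $2\varepsilon I+O(\varepsilon^2)>0$. The Bayesian estimate does at least as well. ∎
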